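# A topological criterion for strong consistency of the jackknife information criterion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Jackknife; Kullback–Leibler divergence; Misspecified model; Model selection; Strong consistency; Integral test

## Abstract

The almost sure theory of the jackknife information criterion assumes that a candidate model has exactly one member closest to the true density in Kullback–Leibler divergence. This paper allows several. We take iid data with a positive density, and a compact, smooth, identifiable model whose closest members form a manifold in its interior. Under moment and nondegeneracy conditions we prove three results. (a) The normalized jackknife log likelihood is strongly consistent if and only if every nonempty intersection of this manifold with a Kullback–Leibler ball, centered at a bounded reweighting of the true density, is simply connected. (b) If this condition fails for the best candidate, the criterion infinitely often prefers any regular rival that is worse by less than a fixed amount, whatever penalty of order o(n) is added. (c) If the condition holds and the closest member is not unique, the almost sure order of the jackknife correction is given by an integral test with a topological exponent, and the iterated logarithm rate fails. The condition in (a) also characterizes strong consistency of leave-one-out cross-validation. For a Gaussian one-signal model and a repeated largest eigenvalue, it holds for complex data and fails for real data.

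## 1. Introduction

When no candidate model is believed to be true, a model $\{f_\theta:\theta\in\Theta\}$ is commonly judged by the smallest value of the Kullback–Leibler (KL) divergence

$$D_{KL}[g;f_\theta]=E_g[\log g(X)]-E_g[\log f_\theta(X)], \tag{1}$$

where $g$ is the density of the data. Ranking the candidates then amounts to estimating $\ell^*=\max_\theta E_g[\log f_\theta(X)]$ for each of them. Lee, Babu and Rao (2012) proposed the jackknife information criterion $JIC=-2J_n$ for this purpose, with

$$J_n=nL_n(\hat\theta_n)-\sum_{i=1}^nL_{-i}(\hat\theta_{-i}). \tag{2}$$

Here $L_n$ is the log likelihood, $L_{-i}$ omits the $i$th observation, and $\hat\theta_n$ and $\hat\theta_{-i}$ are their maximizers. Assuming that (1) has a unique minimizer, they obtained

$$J_n/n=\ell^*+O\big(\sqrt{n^{-1}\log\log n}\big)\quad\text{a.s.} \tag{3}$$

Under misspecification, uniqueness is an assumption about the unknown $g$, and identifiability does not imply it. It fails, for instance, when one principal component is fitted and the two largest population eigenvalues are equal. The target $\ell^*$ remains well defined, and $L_n(\hat\theta_n)/n$ still converges to it at the rate in (3). We ask which sets of minimizers the jackknife can tolerate.

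Earlier work approaches this question from two sides. Nishii (1988) and Sin and White (1996) studied the almost sure behavior of penalized maximum likelihood in misspecified models. Gassiat and van Handel (2013) treated mixtures, and Nguyen and Hirose (2026) treated factor models. These criteria involve no refitting. On the other side, Caponnetto and Rakhlin (2006) showed that, over a bounded Donsker class, the near minimizers of the empirical risk cluster together even if there are several population minimizers. A deletion is therefore unlikely to move the fit far. Their conclusion holds in probability and leaves open whether exceptional sample sizes keep occurring.

For a normal mean confined to a sphere about the true mean, the matter reduces to classical facts. A random walk in one or two dimensions is recurrent (Chung and Fuchs, 1951), and in higher dimensions its rate of escape obeys the test of Dvoretzky and Erdős (1951). We show that, in general, the role of the dimension is played by a homotopy invariant $\kappa$ of the minimizing set and of its intersections with KL balls.

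Under conditions (A1)–(A5) below, which require this set to be a nondegenerate manifold of minimizers, $J_n/n$ is strongly consistent exactly when $\kappa\ge2$. For $2\le\kappa<\infty$, its largest errors are of order $n^{-1/2}(\log n)^{1/(\kappa-1)+o(1)}$. No finite-dimensional sufficient statistic is assumed, and the data may be discrete or continuous.

Section 2 gives the conditions and defines $\kappa$. Section 3 shows that a topological obstruction forces the likelihood to return to near ties. Section 4 controls the delete-one estimators when $\kappa\ge2$. Section 5 contains the main theorems and their consequence for model selection. Section 6 gives examples, and Section 7 discusses limitations and a remedy.

## 2. Preliminaries

Let $X,X_1,X_2,\ldots$ be iid with density $g$ relative to a $\sigma$-finite measure, and let $E|\log g(X)|<\infty$. The densities $g$ and $f_\theta$ are positive everywhere. Write
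$$l(x,\theta)=\log f_\theta(x),\qquad l_i=l(X_i,\cdot),\qquad \ell(\theta)=E\,l(X,\theta),\qquad A=\{\theta\in\Theta:\ell(\theta)=\ell^*\}.$$
The estimators $\hat\theta_n$ and $\hat\theta_{-i}$ are any measurable global maximizers over $\Theta$. The following conditions are in force in all statements.

- **(A1)** $\Theta$ is a compact subset of a smooth submanifold $M$ of a Euclidean space, for example of an open set. Distances $|\theta-\theta'|$ are Euclidean.
- **(A2)** Different points of $\Theta$ give different distributions.
- **(A3)** Each $l(x,\cdot)$ is $C^\infty$. On a fixed compact neighborhood of $\Theta$ in $M$, every $C^k$ norm of $l(X,\cdot)$ has a finite fourth moment.
- **(A4)** $A$ is a smooth submanifold without boundary, contained in the interior of $\Theta$ relative to $M$. The Hessian of $\ell$ is negative definite in the directions of $M$ normal to $A$.
- **(A5)** $\operatorname{Var}\{\partial_vl(X,a)\}>0$ for every $a\in A$ and every nonzero $v$ tangent to $A$ at $a$. The function $D_a(b)=D_{KL}[f_a;f_b]$ is finite and smooth on $A\times A$.

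**Remark on (A4).** The set $A$ may be finite or disconnected. If it is one point, (A4) is the usual requirement of a unique interior maximum with a nonsingular Hessian. We then call the model *regular*.

The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line. Put $h(x)=\|l(x,\cdot)\|_{C^3}$, $h_i=h(X_i)$ and $G_n=L_n-n\ell$, with $C^3$ norms taken on a slightly smaller neighborhood of $\Theta$.

After multiplication by a cutoff, the $l_i$ are square integrable elements of a Hilbert Sobolev space that embeds in $C^3$. Orthogonality and the Hilbert space law of the iterated logarithm (Ledoux and Talagrand, 1991, Chapter 8) give

$$E\|G_n\|_{C^3}^2\le Cn,\qquad \|G_n\|_{C^3}=O(\sqrt{n\log\log n})\quad\text{a.s.} \tag{4}$$

Thus $L_n(\hat\theta_n)=n\ell^*+O(\sqrt{n\log\log n})$ a.s. Moreover, points at which $L_n$ is within $o(n)$ of its maximum approach $A$.

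Let $\Pi_n=L_n(\hat\theta_n)-J_n$ be the jackknife correction, and let $CV_n=\sum_il_i(\hat\theta_{-i})$ be the cross-validated log likelihood. Since $\sum_iL_{-i}=(n-1)L_n$ and $L_n(\hat\theta_{-i})\le L_n(\hat\theta_n)$,

$$0\le\Pi_n=\sum_i\{L_{-i}(\hat\theta_{-i})-L_{-i}(\hat\theta_n)\}\le L_n(\hat\theta_n)-CV_n\le C\sum_ih_i|\hat\theta_{-i}-\hat\theta_n|. \tag{5}$$

**Definition 1.** For a bounded measurable $w$, put $u_w(\theta)=E[w(X)l(X,\theta)]$. Let $\mathcal H$ be the linear space of functions on $A$ of the form $u_w+\text{constant}$. A *cap* is a nonempty set $\{a\in A:u(a)>t\}$ with $u\in\mathcal H$.

Let $\kappa$ be the least $k\ge0$ for which some continuous map from the sphere $S^k$ into a cap is not null-homotopic in that cap. Set $\kappa=\infty$ if there is no such $k$.

Because $\ell$ is constant on $A$, we may shift and rescale $w$ so that $q=wg$ is a density. Hence the caps are the nonempty sets
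$$\{a\in A:D_{KL}[q;f_a]<t\},\qquad q/g\ \text{bounded}.$$
The set $A$ is itself a cap. The condition $\kappa\ge1$ says that all caps are connected, and $\kappa\ge2$ says that they are simply connected (a term that includes connectedness).

Connectedness of caps is the two-piece property from the theory of tight immersions. The next theorem adapts standard arguments of that theory, in particular Kuiper's bound on the codimension (Kuiper, 1970; Cecil and Ryan, 1985). By the *index* of a critical point we mean the number of positive eigenvalues of the Hessian.

**Theorem 1.** *We have $\kappa=\infty$ if $A$ is one point, and $\kappa\le\dim A$ otherwise. If $1\le\kappa<\infty$, then:*

1. *A nondegenerate local maximum of $u\in\mathcal H$ is its unique global maximum.*
2. *No $u\in\mathcal H$ has a nondegenerate critical point of index $j$ with $1\le j<\kappa$.*
3. *$\mathcal H$ is finite dimensional, and $l(x,\cdot)|_A\in\mathcal H$ for almost all $x$.*

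**Proof.** The one-point case is clear, and $\kappa=0$ if $A$ is disconnected. If $A$ is connected of dimension $m\ge1$, then $H_m(A;\mathbb Z_2)\ne0$. The Hurewicz theorem then gives $\kappa\le m$.

For part 1, let $a$ be a nondegenerate local maximum, and suppose $u(b)\ge u(a)$ for some $b\ne a$. For small $\delta>0$, the cap $\{u>u(a)-\delta\}$ misses a small sphere about $a$ that separates $a$ from $b$. This contradicts $\kappa\ge1$.

By (A5), the differentials of members of $\mathcal H$ span every cotangent space of $A$. By compactness, finitely many members $u_1,\ldots,u_s$ already do so. Sard's theorem shows that $u+\sum_it_iu_i$ is a Morse function for almost all $t$.

In part 2 we may therefore assume that $u$ is a Morse function. Suppose it has a critical point of index $j$, with $1\le j<\kappa$, at level $t$. For small $\delta$, the sets $U_\pm=\{u>t\pm\delta\}$ are caps and $H_j(U_-,U_+)\ne0$ (Milnor, 1963, Section 3). However, the Hurewicz theorem makes both outer groups vanish in the exact sequence
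$$H_j(U_-)\to H_j(U_-,U_+)\to\tilde H_{j-1}(U_+).$$

For part 3, fix a Morse function $u_0\in\mathcal H$ with maximum at $a$. If $u\in\mathcal H$ vanishes at $a$ together with its first two derivatives, part 1 gives $u_0+tu\le u_0(a)$ for every real $t$. Hence $u=0$, and $\mathcal H$ is finite dimensional.

Choose a basis $e_j$ and points $a_j$ such that $u=\sum_ju(a_j)e_j$ for all $u\in\mathcal H$. Applying this identity to every $u_w$ gives

$$l(x,b)=\sum_jl(x,a_j)e_j(b) \tag{6}$$

for almost all $x$. This holds simultaneously for a countable dense set of $b\in A$, and so for all $b\in A$ by continuity. □

## 3. Near ties of the log likelihood

A single deletion can move the estimator far only when two distant points have nearly the same likelihood. This section gives a lower bound on how often that happens.

**Definition 2.** A log likelihood $L$ has an *$(\epsilon,\rho)$-tie* if there are $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\ge\epsilon$ and $\min\{L(\theta),L(\theta')\}\ge\max_\Theta L-\rho$.

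We first need a test for symmetric events to occur infinitely often. For a symmetric square integrable $\varphi=\varphi(X_1,\ldots,X_n)$, let $\varphi'$ be obtained by replacing $X_n$ with an independent copy. Let $\varphi^{(k)}$ be the component of degree $k$ in the Hoeffding decomposition. As in Efron and Stein (1981),
$$\|\varphi\|_n^2:=E\varphi^2+\frac n2E(\varphi-\varphi')^2=\sum_{k=0}^n(1+k)\|\varphi^{(k)}\|_2^2 .$$
For an event $E_n$ symmetric in $X_1,\ldots,X_n$, define $\operatorname{cap}(E_n)$ as the infimum of $\|\varphi\|_n^2$ over symmetric $\varphi$ with $\varphi\ge1$ a.s. on $E_n$.

The next proof combines the usual second moment approach to capacity (see Benjamini et al., 1995) with the comparison of Hoeffding components used by Dembo et al. (2001).

**Lemma 1.** *If $\sum_n\operatorname{cap}(E_n)/n=\infty$, then almost surely $E_n$ occurs infinitely often.*

**Proof.** The admissible functions form a closed convex set, so some $\varphi_n$ attains $c_n=\operatorname{cap}(E_n)$. Put $\psi_n=\sum_k(1+k)\varphi_n^{(k)}$.

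Minimality gives $E[\psi_n\chi]\ge0$ for every symmetric $\chi\in L^2$ that is nonnegative on $E_n$. Thus $\psi_n\ge0$, and $\psi_n=0$ off $E_n$. The function $\varphi_n+t(1-\varphi_n)$ is admissible for $|t|\le1$, so $E[\psi_n(1-\varphi_n)]=0$. Therefore
$$E\psi_n=E[\psi_n\varphi_n]=\sum_k\frac{\|\psi_n^{(k)}\|_2^2}{1+k}=c_n .$$

Components of different degrees are orthogonal. For $1\le k\le n\le n'$, symmetry gives
$$|E[\psi_n^{(k)}\psi_{n'}^{(k)}]|\le\Big\{\binom nk\Big/\binom{n'}k\Big\}^{1/2}\|\psi_n^{(k)}\|_2\|\psi_{n'}^{(k)}\|_2\le\Big(\frac n{n'}\Big)^{k/2}\frac{\|\psi_n^{(k)}\|_2^2+\|\psi_{n'}^{(k)}\|_2^2}2 .$$
For $1\le k\le n$, comparison with an integral gives
$$\sum_{n'\ge1}\frac1{n'}\Big(\frac{n\wedge n'}{n\vee n'}\Big)^{k/2}\le\frac4k+\frac1n\le\frac{10}{1+k}.$$
Hence $T_N=\sum_{n\le N}\psi_n/n$ satisfies $\operatorname{Var}T_N\le10\sum_{n\le N}c_n/n=10\,ET_N$. Chebyshev's inequality and monotonicity give $T_N\to\infty$ a.s., so infinitely many $\psi_n$ are positive. □

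**Theorem 2.** *Suppose $\kappa<\infty$. There are constants $\epsilon,K>0$ with the following properties.*

1. *If $\kappa\le1$, then almost surely $L_n$ has an $(\epsilon,K)$-tie infinitely often.*
2. *If $\kappa\ge2$ and the numbers $\rho_n\in[1,\sqrt n]$ satisfy $\sum_nn^{-1}(\rho_n/\sqrt n)^{\kappa-1}=\infty$, then almost surely $L_n$ has an $(\epsilon,K\rho_n)$-tie infinitely often.*

**Proof.** Put $d=\kappa+1$ and $Q=[-1,1]^d$. Choose a cap $U=\{u_0>t\}$ and a continuous $\gamma:\partial Q\to U$ with no continuous extension $Q\to U$. Fix $t_1$ with $t<t_1<\min u_0\circ\gamma$.

Let $\operatorname{pr}$ be the nearest point retraction onto $A$ from a Euclidean neighborhood of $A$. Choose $\epsilon$ so small that $\operatorname{pr}$ maps the closed $2\epsilon$-neighborhood of $\{a\in A:u_0(a)\ge t_1\}$ continuously into $U$.

*Step 1: a family of reweightings.* Fix $a\in A$ and $\delta>0$. Take $w=(f_a/g)1_B$ with $B=\{f_a/g\le T\}$. The inequality $\log x\le2(\sqrt x-1)$ gives
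$$u_w(b)-u_w(a)\le2\int\sqrt{f_af_b}-2\int_Bf_a .$$
The first integral is continuous in $b$ by Scheffé's lemma, and it is less than one for $b\ne a$. So for large $T$ we have $u_w(b)<u_w(a')$ for all $b\in A$ with $|b-a|\ge\delta$ and all $a'$ sufficiently near $a$.

Cover $A$ by finitely many such neighborhoods, each of radius less than $\delta$. Combine their weights by a Lipschitz partition of unity on $\partial Q$ subordinate to their preimages under $\gamma$. This gives functions $u^z\in\mathcal H$, $z\in\partial Q$, whose maximizers lie within $2\delta$ of $\gamma(z)$. For small $\delta$, these maximizers satisfy $u_0>t_1$.

Extend the family to $Q$ by
$$u^{rz}=\min(1,2r)\,u^z+s_0\min(1,2-2r)\,u_0,\qquad z\in\partial Q,\quad0\le r\le1 .$$
Adding a positive multiple of $u_0$ cannot lower the value of $u_0$ at a maximizer. So the maximizers satisfy $u_0>t_1$ when $r\ge1/2$. They also do so when $r\le1/2$, provided $s_0$ is large.

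By compactness there is $\eta>0$ such that, for $z\in Q$ and $a\in A$,

$$u^z(a)\ge\max_Au^z-\eta\quad\Longrightarrow\quad u_0(a)>t_1,\ \text{ and }\ |a-\gamma(z)|<\epsilon\ \text{ if }z\in\partial Q. \tag{7}$$

Up to additive constants, $u^z=u_{w^z}$, where $w^z$ is a combination of finitely many bounded weights with coefficients Lipschitz in $z$. Property (7) survives small uniform perturbations if $\eta$ is reduced. By centering, truncating, rounding and centering again, we may thus assume that these weights have mean zero, take finitely many values and vanish on $B_0=\{h>K_0\}$. From now on, $u^z=u_{w^z}$ is regarded as a function on all of $\Theta$.

Partition the complement of $B_0$ into cells $B_1,\ldots,B_s$ on which all the weights are constant. Put $p_j=P(X\in B_j)$, and discard null cells.

*Step 2: a grid of samples.* For each $j$, take an infinite iid sequence from the law of $X$ given $X\in B_j$, independently over $j$. For a vector of counts $k$, let $\mathbf X[k]$ consist of the first $k_j$ members of the $j$th sequence for every $j$. Let $L[k]$ be its log likelihood. If $\mathbf k$ is an independent multinomial$(n,p)$ vector, then $\mathbf X[\mathbf k]$ is an unordered iid sample from $g$.

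Let $N=\lfloor\sqrt n\rfloor$, and let $R$ be a constant to be chosen. For grid points $z\in Q\cap N^{-1}\mathbb Z^d$, choose nonrandom integer vectors $v(z)$ with
$$v_0(z)=0,\qquad\sum_jv_j(z)=0,\qquad v_j(z)=R\sqrt n\,p_j\,w^z|_{B_j}+O(1).$$
Put $L^z=L[\mathbf k+v(z)]$. Let $\Omega_n$ be the event on which

$$|\mathbf k-np|\le C_0\sqrt n,\qquad\|L[\mathbf k]-n\ell\|_\infty\le C_0\sqrt n,\qquad\max_z\|L^z-L[\mathbf k]-R\sqrt n\,u^z\|_\infty\le\sqrt n. \tag{8}$$

By (4) and Chebyshev's inequality, we can fix $C_0$ so that the first two bounds hold with probability at least $3/4$. Then fix $R>2(C_0+1)/\eta$.

Given $\mathbf k$, the third bound concerns centered partial sums of $O(\sqrt n)$ iid terms, read forward or backward from position $\mathbf k_j$ in each sequence. Their maximum is $o_P(\sqrt n)$ by the strong law in $C(\Theta)$. Hence $P(\Omega_n)\ge1/2$ for large $n$.

Work on $\Omega_n$, and let $\theta^z$ maximize $L^z$. Comparison with a maximizer of $u^z$ on $A$ gives
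$$\ell(\theta^z)\ge\ell^*-Cn^{-1/2},\qquad u^z(\theta^z)\ge\max_Au^z-2(C_0+1)/R .$$
So $a^z=\operatorname{pr}(\theta^z)$ satisfies $|a^z-\theta^z|\to0$ uniformly, and (7) applies to $a^z$ for large $n$.

Suppose $|a^z-a^{z'}|\le2\epsilon$ whenever $z$ and $z'$ are vertices of the same grid cell. The multilinear interpolation $\sigma$ of the $a^z$ then stays within $2\epsilon$ of $\{u_0\ge t_1\}$. For large $n$, it also stays within $2\epsilon$ of $\gamma$ on $\partial Q$. Thus $\operatorname{pr}\circ\sigma$ maps $Q$ into $U$, and projected line segments give a homotopy in $U$ from its boundary values to $\gamma$. This contradicts the choice of $\gamma$.

Some cell therefore has vertices $z,z'$ with $|\theta^z-\theta^{z'}|\ge\epsilon$. Neighboring samples differ by a bounded number of observations, all outside $B_0$. Hence $\|L^y-L^{y'}\|_\infty\le K_1N|y-y'|_\infty$ for all grid points $y,y'$. Put $K=4K_1$. For $1\le\rho\le\sqrt n$, it follows that $L^y$ has an $(\epsilon,K\rho)$-tie at every grid point with $N|y-z|_\infty\le\rho$.

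*Step 3: capacity.* Let $E_n$ be the event that $L_n$ has an $(\epsilon,K\rho)$-tie, and let $\varphi$ be admissible for $E_n$. On $\Omega_n$, let $\Phi$ be the multilinear interpolation of $z\mapsto\varphi(\mathbf X[\mathbf k+v(z)])$. By Step 2, almost surely on $\Omega_n$ we have $\Phi\ge1$ on a cube of side at least $\rho/(2\sqrt n)$.

Write $P_n(k)$ for the multinomial probabilities and $\mathbf e_j$ for the coordinate vectors. Then
$$E\varphi^2=\sum_kP_n(k)\,E\varphi(\mathbf X[k])^2,$$
$$E(\varphi-\varphi')^2\ge\sum_kP_{n-1}(k)\sum_{j\ne j'}p_jp_{j'}\,E\{\varphi(\mathbf X[k+\mathbf e_j])-\varphi(\mathbf X[k+\mathbf e_{j'}])\}^2 .$$
By Stirling's formula, all values of $P_n$ and $P_{n-1}$ at count vectors within $O(\sqrt n)$ of $np$ are of the same order. For neighbors $z,z'$, one passes from $v(z)$ to $v(z')$ by a bounded number of moves $\mathbf e_j-\mathbf e_{j'}$. Consequently
$$E[1_{\Omega_n}\Phi(z)^2]\le C\|\varphi\|_n^2,\qquad E[1_{\Omega_n}\{\Phi(z)-\Phi(z')\}^2]\le C\|\varphi\|_n^2/n .$$
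Summing over the grid and using $N^2\le n$, we obtain

$$E\Big[1_{\Omega_n}\int_Q(\Phi^2+|\nabla\Phi|^2)\Big]\le C\|\varphi\|_n^2. \tag{9}$$

If $d\ge3$, the Sobolev inequality $\|\Phi\|_{2d/(d-2)}\le C\|\Phi\|_{W^{1,2}}$ shows that the integral is at least $c(\rho/\sqrt n)^{d-2}$. If $d\le2$, use $\|\Phi\|_r\le C\sqrt r\,\|\Phi\|_{W^{1,2}}$, valid for $r\ge2$ (Trudinger, 1967). With $r=\log n$ and $\rho=1$, the integral is at least $c/\log n$.

By (9), the same lower bounds hold for $\operatorname{cap}(E_n)$. Both parts now follow from Lemma 1, the first because $\sum1/(n\log n)=\infty$. □

## 4. Jackknife maximum likelihood estimator

In this section $2\le\kappa<\infty$, so $A$ is connected and has dimension $m\ge\kappa$. We show that the likelihood eventually has enough curvature at its maximum to withstand any single deletion.

Let $V$ be $\mathcal H$ modulo constants. By Theorem 1, $l_i|_A$ is a random vector in the finite-dimensional space $V$. It has mean zero. Its covariance is nonsingular because the vectors $E[w(X_i)\,l_i|_A]$ fill $V$. Give $V$ the inner product that makes this covariance the identity.

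Einmahl (1989) showed that the partial sums of centered iid vectors with finite fourth moments can be coupled with a Brownian motion of the same covariance, with error $O(n^{1/4})$ a.s. On an enlarged probability space, there is thus a standard Brownian motion $W$ in $V$ with

$$\big|L_n|_A-W_n\big|=O(n^{1/4})\quad\text{a.s.} \tag{10}$$

For almost all $x$, the function $l(x,a)-l(x,\cdot)$ belongs to $\mathcal H$. Integrating against $f_a$ shows that $D_a\in\mathcal H$. We also have

$$D_a(b)\ge\tfrac12\|f_a-f_b\|_1^2\ge c|a-b|^2,\qquad a,b\in A. \tag{11}$$

The first inequality is Pinsker's. If the second failed, (A2) and compactness would give pairs $a_j\ne b_j$ with a common limit $a$ and with $\|f_{a_j}-f_{b_j}\|_1/|a_j-b_j|\to0$. Their secant directions would have a unit tangent vector $v$ as a limit point. Fatou's lemma would give $\int|\partial_vl(x,a)|f_a=0$, contrary to (A5).

By (11), the Hessian $I_a$ of $D_a$ at $a$ is a smooth Riemannian metric on $A$.

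Let $V_+$ be the set of $u\in V$ that have a nondegenerate maximum, and denote its location by $a(u)$. Let $\lambda_1\le\cdots\le\lambda_m$ be the eigenvalues of $-u''(a(u))$ relative to $I_{a(u)}$. Define $\lambda(u)=\lambda_1$ on $V_+$ and $\lambda(u)=0$ elsewhere.

By Theorem 1 and the implicit function theorem, $V_+$ is open, $a(\cdot)$ is smooth on it, and $\lambda$ is locally Lipschitz on it. Its complement is Lebesgue null, since almost every $u$ is a Morse function. A limit of points with $\lambda\ge c$ lies in $V_+$, so $\lambda$ is continuous on all of $V$. It is positively homogeneous of degree one.

**Lemma 2.** *Let $2\le\kappa<\infty$.*

1. *If $u\in V_+$ and $a=a(u)$, then $u(a)-u(b)\ge\lambda(u)D_a(b)$ for all $b\in A$, and $\lambda_1=\cdots=\lambda_\kappa$.*
2. *If $\phi_n\ge1$ is nondecreasing and $\sum_n1/(n\phi_n^{\kappa-1})<\infty$, then $\phi_n\lambda(W_n)/\sqrt n\to\infty$ a.s.*

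**Proof.** For $t<\lambda$, the function $u+tD_a$ has a nondegenerate local maximum at $a$, which is global by Theorem 1. Letting $t\uparrow\lambda$ gives the inequality in part 1. For $t$ slightly above $\lambda$, the point $a$ is a nondegenerate critical point whose index is the multiplicity of $\lambda_1$. By Theorem 1 this multiplicity is at least $\kappa$.

For part 2, we first show that almost everywhere on $V_+$,

$$|\nabla\lambda(u)|^2\le C\Big(1+|u|\sum_{j>\kappa}\lambda_j^{-1}\Big). \tag{12}$$

Work in a fixed finite atlas, with primes denoting coordinate derivatives at $a=a(u)$. Let $v_j$ be $I_a$-orthonormal eigenvectors, and put $v=v_1$. If $u$ moves in a unit direction $e\in V$, its maximizer moves with velocity
$$y=\sum_j\lambda_j^{-1}e'[v_j]\,v_j ,$$
so that $\lambda|y|\le C$.

The Rayleigh quotient $-u''[v,v]/I_a[v,v]$, with $v$ held fixed and $a$ following the maximizer, touches $\lambda$ from above. The two have the same derivative wherever $\lambda$ is differentiable. With $F=u(a)-u-\lambda D_a$, this gives
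$$\partial_e\lambda=-u'''[v,v,y]+O(1)=F'''[v,v,y]+O(1).$$

By part 1, $F\ge0$. Also $F(a)=0$, $F'=0$ and $F''[v,\cdot]=0$. Expand $F(a+sv+s^2\tau y)$ in powers of $s$. The cubic coefficient must vanish, and the quartic coefficient
$$\tfrac12\tau^2F''[y,y]+\tfrac12\tau F'''[v,v,y]+\tfrac1{24}F''''[v,v,v,v]$$
must be nonnegative for every $\tau$. Since $\lambda_j\le C|u|$, it follows that
$$F'''[v,v,y]^2\le C|u|\,F''[y,y]=C|u|\sum_j\frac{\lambda_j-\lambda}{\lambda_j^2}\,e'[v_j]^2\le C|u|\sum_{j>\kappa}\lambda_j^{-1}.$$
This proves (12). Together with part 1, it yields

$$(1+|\nabla\lambda|^2)\prod_{j=1}^m\lambda_j\le C\lambda^\kappa|u|^{m-\kappa}. \tag{13}$$

The spaces $V_a=\{u\in V:u'(a)=0\}$ form a smooth vector bundle over $A$. Differentiating the relation $u'(a)=0$ shows that the map $(a,u)\mapsto u$ from this bundle to $V$ has Jacobian at most $C|\det u''(a)|$.

Adding $tD_a$ to $u\in V_a$ lowers every eigenvalue of $-u''(a)$ relative to $I_a$ by $t$. So on each line in $V_a$ parallel to $D_a$, the smallest eigenvalue lies in $(0,2r]$ only on a segment of length at most $Cr$. Let $\Gamma$ be the standard Gaussian measure on $V$. The area formula, (13) and the bound $|u|^{m-\kappa}e^{-|u|^2/2}\le Ce^{-|u|^2/4}$ give
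$$\int_{\{0<\lambda\le2r\}}(1+|\nabla\lambda|^2)\,d\Gamma\le Cr^{\kappa+1}.$$
For $0<r\le1$, put $\chi=\min\{1,(2-\lambda/r)_+\}$. This function is locally Lipschitz, equals one on the open set $\{\lambda<r\}$, and satisfies $\int(\chi^2+|\nabla\chi|^2)\,d\Gamma\le Cr^{\kappa-1}$.

The process $Z_t=e^{-t/2}W_{e^t}$ is a stationary Ornstein–Uhlenbeck process. If $\tau$ is its hitting time of an open set $O$, then $Ee^{-\tau}$ is the infimum of $\int(\chi^2+\frac12|\nabla\chi|^2)\,d\Gamma$ over $\chi\in W^{1,2}(\Gamma)$ with $\chi\ge1$ on $O$ (Fukushima et al., 2011, Sections 2.1 and 4.2). Therefore
$$P\{\lambda(W_t)<r\sqrt t\ \text{ for some }t\in[2^j,2^{j+1}]\}\le Cr^{\kappa-1}.$$
Take $r=R/\phi_{2^j}$, with $R$ arbitrary. The probabilities are summable by Cauchy condensation, and the Borel–Cantelli lemma gives part 2. □

**Theorem 3.** *Let $2\le\kappa<\infty$ and $\mu_n=\lambda(W_n)$. Almost surely, for all large $n$, we have $\mu_n\ge\sqrt n/\log^2n$ and*

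$$L_n(\hat\theta_n)-L_n(\theta)\ge c\mu_n|\theta-\hat\theta_n|^2\quad\text{for all }\theta\in\Theta, \tag{14}$$

$$|\hat\theta_{-i}-\hat\theta_n|\le Ch_i/\mu_n\quad\text{for all }i\le n, \tag{15}$$

$$cn/\mu_n\le\Pi_n\le L_n(\hat\theta_n)-CV_n\le Cn/\mu_n. \tag{16}$$

**Proof.** The lower bound on $\mu_n$ follows from Lemma 2. By (4) and the law of the iterated logarithm for $W$, each of $\mu_n$, $|W_n|$ and $\|G_n\|_{C^3}$ is eventually at most $\sqrt n\log n$.

Use tubular coordinates $\theta=(a,y)$ about $A$, with $y$ normal to $A$. Outside a small fixed tube, $L_n\le L_n(\hat\theta_n)-cn$. Inside it, (A4) gives $\partial_y^2L_n\le-cn$. Each fiber therefore has a unique maximizer $y_n(a)$, which solves
$$\partial_y\ell+n^{-1}\partial_yG_n=0 .$$
Since $\partial_y\ell(a,0)=0$ identically, this equation and its first two derivatives give $\|y_n\|_{C^2}=O(\|G_n\|_{C^3}/n)$.

Let $\tilde L_n(a)=L_n(a,y_n(a))$. By Taylor's formula, $\tilde L_n-L_n|_A$ is the sum of a term from $n\ell$ that is quadratic in $y_n$ and a term from $G_n$ that is linear in $y_n$. Each has $C^2$ norm $O(\|G_n\|_{C^3}^2/n)=O(\log^2n)$. By (10), up to an additive constant,
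$$\|\tilde L_n-W_n\|_{C^2}=O(n^{1/4}).$$

Write $a_0=a(W_n)$ and $\hat\theta_n=(\hat a,y_n(\hat a))$. Lemma 2 and (11) give
$$\tilde L_n(a_0)-\tilde L_n(a)\ge c\mu_n|a-a_0|^2-O(n^{1/4})|a-a_0| .$$
Hence $|\hat a-a_0|=O(n^{1/4}/\mu_n)=o(\log^{-4}n)$. The same bound gives

$$\tilde L_n(\hat a)-\tilde L_n(a)\ge c\mu_n|a-\hat a|^2 \tag{17}$$

whenever $|a-a_0|\ge\log^{-4}n$. On a coordinate ball of radius $C\log^{-4}n$ about $a_0$,

$$\tilde L_n''=W_n''(a_0)+O(\sqrt n\log^{-3}n)=W_n''(a_0)+o(\mu_n). \tag{18}$$

So (17) holds on this ball too. Combining (17) with $\tilde L_n(a)-L_n(a,y)\ge cn|y-y_n(a)|^2$ proves (14).

By (14),
$$0\le L_{-i}(\hat\theta_{-i})-L_{-i}(\hat\theta_n)\le-c\mu_n|\hat\theta_{-i}-\hat\theta_n|^2+Ch_i|\hat\theta_{-i}-\hat\theta_n| .$$
This gives (15). The upper bound in (16) follows from (5) and the strong law for $h_i^2$.

For the lower bound, let $v$ be an $I_{a_0}$-unit eigenvector for $\lambda(W_n)$. In the coordinates of (18), put
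$$\theta(s)=(\hat a+sv,\ y_n(\hat a+sv)),\qquad|s|\le1/\mu_n .$$
By (18), $L_n(\hat\theta_n)-L_n(\theta(s))\le C\mu_ns^2$. Let $\xi_i$ be the derivative of $l_i(\theta(s))$ at $s=0$. Evaluating $L_{-i}$ at $s=-\delta\operatorname{sign}(\xi_i)/\mu_n$, with $0<\delta\le1$, gives
$$\Pi_n\ge\sum_i\Big(\frac{\delta|\xi_i|-C\delta^2}{\mu_n}-\frac{Ch_i}{\mu_n^2}\Big).$$
The pair $(\hat\theta_n,\theta'(0))$ approaches the compact set of $I$-unit tangent vectors of $A$. The uniform strong law and (A5) thus give $n^{-1}\sum_i|\xi_i|\ge c$ for large $n$. A small fixed $\delta$ yields the lower bound in (16). □

## 5. Jackknife information criterion

We can now decide when the jackknife log likelihood is strongly consistent.

**Theorem 4.** *Under (A1)–(A5), the following statements are equivalent.*

- *(a) $J_n/n\to\ell^*$ a.s.*
- *(b) $CV_n/n\to\ell^*$ a.s.*
- *(c) $\max_{i\le n}|\hat\theta_{-i}-\hat\theta_n|\to0$ a.s.*
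- *(d) Every cap is simply connected, that is, $\kappa\ge2$.*

*If they fail, there is a constant $\Delta\in(0,\infty)$ such that $\liminf_nJ_n/n=\ell^*-\Delta$ a.s.*

**Proof.** If $\kappa=\infty$, then $A$ is one point. By (4) and (A4), the Hessian of $L_n$ is eventually at most $-cn$ near this point. Hence (14) and (15) hold with $\mu_n=n$, and (5) gives $\Pi_n=O(1)$ a.s. If $2\le\kappa<\infty$, Theorem 3 applies.

Since $\max_{i\le n}h_i=o(n^{1/4})$ a.s., (d) implies (c) in both cases. By (4) and (5), (c) implies (b), and (b) implies (a).

Now let $\kappa\le1$. By the Hewitt–Savage law, $\Delta=\limsup\Pi_n/n$ is a.s. constant, and it is finite by (5). It remains to prove $\Delta>0$. Put
$$\Psi(\theta,\theta',s)=E[l(X,\theta)-l(X,\theta')-s]_+ .$$
This function is continuous. For distinct $a,b\in A$, the variable $l(X,a)-l(X,b)$ has mean zero and is not a.s. zero, so $\Psi(a,b,0)>0$.

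Let $s=L_n(\hat\theta_n)-L_n(\theta)$. The $i$th term of $\Pi_n$ in (5) is at least $[l_i(\hat\theta_n)-l_i(\theta)-s]_+$. By the uniform strong law, almost surely,

$$\Pi_n/n\ge\Psi\big(\hat\theta_n,\theta,L_n(\hat\theta_n)-L_n(\theta)\big)-o(1), \tag{19}$$

uniformly over those $\theta$ for which the last argument lies in any fixed bounded interval.

We next turn the ties of Theorem 2 into jumps of the estimator. The positivity of $\Psi(a,b,0)$, compactness, the second moment bound and tightness give $\delta>0$ and a compact subset $\mathcal K$ of the support of $l_1$ in $C(\Theta)$ with the following property. Whenever $\theta,\theta'$ lie within $\delta$ of $A$ and $|\theta-\theta'|\ge\epsilon/2$,
$$P\{l_1\in\mathcal K,\ l_1(\theta')-l_1(\theta)\ge\delta\}\ge\delta .$$
Fix an integer $j>2K/\delta$. By equicontinuity, choose $\epsilon_1>0$ such that members of $\mathcal K$ vary by at most $\delta/2$ over distances at most $\epsilon_1$.

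At an $(\epsilon,K)$-tie, choose measurably a point $\theta'$ with $|\theta'-\hat\theta_n|\ge\epsilon/2$ and $L_n(\theta')\ge L_n(\hat\theta_n)-K$. For large $n$, both points lie within $\delta$ of $A$. With conditional probability at least $\delta^j$, each of the next $j$ observations then satisfies $l_i\in\mathcal K$ and $l_i(\theta')-l_i(\hat\theta_n)\ge\delta$. In that event, every $\theta$ within $\epsilon_1$ of $\hat\theta_n$ has
$$L_{n+j}(\theta')-L_{n+j}(\theta)\ge-K+j\delta/2>0,$$
and so $|\hat\theta_{n+j}-\hat\theta_n|>\epsilon_1$.

Apply Theorem 2 and Lévy's conditional Borel–Cantelli lemma along the residue classes modulo $j$. Almost surely, there are infinitely many $n$ with $l_{n+1}\in\mathcal K$ and $|\hat\theta_{n+1}-\hat\theta_n|\ge\epsilon_1/j$.

Fix such a sample path. Along a subsequence of these $n$, we have $\hat\theta_n\to a$, $\hat\theta_{n+1}\to b$ and $l_{n+1}\to\zeta\in\mathcal K$, with $a\ne b$ in $A$. The two nonnegative gaps
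$$L_n(\hat\theta_n)-L_n(\hat\theta_{n+1}),\qquad L_{n+1}(\hat\theta_{n+1})-L_{n+1}(\hat\theta_n)$$
have sum $l_{n+1}(\hat\theta_{n+1})-l_{n+1}(\hat\theta_n)$. We may thus assume that they converge to limits $s$ and $s'$ with $s+s'=\zeta(b)-\zeta(a)$.

If $s=0$, then (19) at size $n$ gives $\Delta\ge\Psi(a,b,0)>0$. If $s>0$, then $s'<\zeta(b)-\zeta(a)$. Since $\zeta$ lies in the support of $l_1$, we have $\Psi(b,a,s')>0$, and (19) at size $n+1$ gives $\Delta>0$. □

By Theorem 1 and (6), strong consistency of the jackknife forces the densities $f_a$, $a\in A$, to lie in a finite-dimensional exponential family. The next theorem gives the exact order of the correction when consistency holds without uniqueness.

**Theorem 5.** *Assume (A1)–(A5) and $2\le\kappa<\infty$. For every nondecreasing sequence $\phi_n\ge1$, almost surely,*
$$\limsup_{n\to\infty}\frac{L_n(\hat\theta_n)-J_n}{\sqrt n\,\phi_n}=\begin{cases}0,&\text{if }\sum_n1/(n\phi_n^{\kappa-1})<\infty,\\[2pt]\infty,&\text{if }\sum_n1/(n\phi_n^{\kappa-1})=\infty.\end{cases}$$
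*The same holds with $CV_n$ in place of $J_n$.*

**Proof.** The convergent case follows from (16) and Lemma 2.

In the divergent case, fix $R\ge1$ and put $\rho_n=\max\{1,\sqrt n/(R\phi_n)\}$. By Theorem 2, $(\epsilon,K\rho_n)$-ties occur infinitely often. One of the two tied points is at distance at least $\epsilon/2$ from $\hat\theta_n$. So (14) gives $\mu_n\le C\rho_n$ infinitely often, with $C$ independent of $R$.

Since $\mu_n\to\infty$, we have $\rho_n=\sqrt n/(R\phi_n)$ at all large such $n$. Then (16) gives $\Pi_n\ge cR\sqrt n\,\phi_n$ infinitely often. Let $R\to\infty$ through the integers. The statement for $CV_n$ follows from (16). □

**Corollary 1.** *Under (A1)–(A5), the rate (3) holds if and only if $A$ is one point. If $2\le\kappa<\infty$ and $\alpha>0$, then almost surely*
$$\limsup_{n\to\infty}\frac{|J_n-n\ell^*|}{\sqrt n\,(\log n)^\alpha}=\begin{cases}0,&\alpha>1/(\kappa-1),\\ \infty,&\alpha\le1/(\kappa-1).\end{cases}$$

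**Proof.** The display follows from Theorem 5 and (4), and it excludes (3) for $2\le\kappa<\infty$. Theorem 4 excludes (3) for $\kappa\le1$. If $A$ is one point, then $\Pi_n=O(1)$ a.s., and (3) follows from (4). □

Lee, Babu and Rao (2012) also considered $JIC+C_n$, with penalties $C_n=o(n)$ such as those of AIC and BIC. No such penalty repairs the failure in Theorem 4.

**Proposition 1.** *Consider finitely many candidates satisfying (A1)–(A5), one of which has a strictly smaller minimal KL divergence than the others. Select by minimizing $JIC+C_n$, where each candidate has its own penalty $C_n=o(n)$.*

1. *If the best candidate has $\kappa\ge2$, then almost surely it is selected for all large $n$.*
2. *Suppose it has $\kappa\le1$, with constant $\Delta$. If the minimal divergence of some rival with $\kappa\ge2$ exceeds its own by less than $\Delta$, then almost surely that rival is preferred to it infinitely often.*

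**Proof.** Every candidate satisfies $\limsup J_n/n\le\ell^*$, by (4) and (5). In part 1, $J_n/n$ for the best candidate converges to the strictly largest $\ell^*$. In part 2, its lower limit is strictly below the limit for the rival. □

## 6. When the closest density is not unique

Three examples show how $\kappa$ is computed.

**A normal mean of known length.** Let $g=N(0,I_p)$ and $f_\theta=N(\theta,I_p)$, with $\Theta=M=\{|\theta|=r\}$. Then $A$ is the whole sphere, and $\mathcal H$ consists of the affine functions. Every proper cap is contractible, so $\kappa=p-1$. With $S_n=\sum_iX_i$,
$$\Pi_n=r\sum_i|S_n-X_i|-(n-1)r|S_n|\le r\sum_i|X_i-S_n/n| .$$
For $p\ge3$, Theorem 5 corresponds to the Dvoretzky–Erdős test for $S_n$. For $p\le2$, recurrence gives $\liminf|S_n|=0$, and hence $\Delta=rE|X|$. The divergence of this model is only $r^2/2$. When $r$ is small, it therefore loses infinitely often to rivals whose divergence is many times larger.

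**A Cauchy location of known length.** Keep $g$ and $\Theta$, let $p\ge2$, and take $f_\theta(x)\propto(1+|x-\theta|^2)^{-(p+1)/2}$. By symmetry, $A$ is again the whole sphere.

Restrict $\log(1+|x-\theta|^2)$ to a great circle whose plane contains $x\ne0$. It has the form $\log\{\alpha-\beta\cos(t-t_0)\}$ with $\alpha>\beta>0$, and none of its Fourier coefficients of nonzero order vanishes. Its translates thus span an infinite-dimensional space.

If $\kappa\ge1$, then (6) would hold for all $x$ by continuity, which is impossible. So $\kappa=0$, and strong consistency fails for every $p\ge2$. In particular, simple connectivity of $A$ alone is not sufficient.

**One signal in white noise.** Let $X$ take values in $\mathbb R^p$ or $\mathbb C^p$. Fit the centered Gaussian model, circular in the complex case, with covariance $\tau P+\sigma(I-P)$. Here $P$ is an orthogonal projection of rank one and $\tau>\sigma>0$. This is the one-signal candidate in the detection problem of Zhao et al. (1986).

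Suppose the truth is a centered Gaussian law of the same type with nonsingular covariance $\Sigma$. Let its largest eigenvalue $s_1$ have multiplicity $r$, where $2\le r<p$. Up to a positive factor and an additive constant,
$$\ell=-\log\tau-(p-1)\log\sigma-\sigma^{-1}\operatorname{tr}\Sigma+(\sigma^{-1}-\tau^{-1})\operatorname{tr}(P\Sigma).$$
The maximum is attained when $\tau=s_1$, $\sigma=(\operatorname{tr}\Sigma-s_1)/(p-1)$, and the range of $P$ lies in the top eigenspace. Restrict $(\tau,\sigma)$ to a compact neighborhood of this pair within $\{\tau>\sigma>0\}$.

On $A$, the Hessian in $(\tau,\sigma)$ is negative definite and the mixed derivatives with $P$ vanish. The gap below $s_1$ gives negative definiteness in the remaining normal directions. This verifies (A4), and the other conditions are immediate.

The set $A$ is the projective space $\mathbb{RP}^{r-1}$ or $\mathbb{CP}^{r-1}$. A cap has the form $\{[z]:z^*Bz>0\}$ with $B$ self-adjoint. Shrinking the component of $z$ in the nonpositive eigenspaces deforms this cap onto the projective space of the positive spectral subspace of $B$.

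Real projective spaces are connected, and $\mathbb{RP}^{r-1}$ is not simply connected. So $\kappa=1$ for real data, and $J_n/n$ is not strongly consistent. Complex projective spaces are simply connected, and $\pi_2(\mathbb{CP}^{r-1})\ne0$. So $\kappa=2$ for complex data. In that case $J_n/n-\ell^*$ is almost surely $o(n^{-1/2}\log^{1+\delta}n)$ for every $\delta>0$, but it is not $O(n^{-1/2}\log n)$.

## 7. Discussions

Under (A1)–(A5), uniqueness of the closest density is necessary and sufficient for the iterated logarithm rate of the jackknife log likelihood. Strong consistency requires less, namely that all caps be simply connected. A disconnected cap, or a loop that cannot be contracted within its cap, makes the jackknife correction of order $n$ infinitely often.

These results concern the whole sequence of sample sizes. They do not say that a failure is likely at a given large $n$, and they are compatible with the stability in probability proved by Caponnetto and Rakhlin (2006). They are most relevant when a criterion is recomputed as data accumulate and a symmetry of the problem produces several closest densities. Singular sets of minimizers, degenerate normal Hessians and dependent data are not covered.

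Deleting more observations, as Shao and Wu (1989) did for variance estimation, restores strong consistency. Let $L_{-I}$ omit the observations in $I$. For $1\le k<n$, define
$$J_{n,k}=\frac nk\Big\{L_n(\hat\theta_n)-\operatorname*{ave}_{|I|=k}\max_\Theta L_{-I}\Big\}.$$
Since $L_{-I}=(1-k/n)L_n-\sum_{i\in I}(l_i-L_n/n)$,
$$0\le L_n(\hat\theta_n)-J_{n,k}\le\frac nk\operatorname*{ave}_{|I|=k}\Big\|\sum_{i\in I}(l_i-L_n/n)\Big\|_\infty=O(n/\sqrt k)\quad\text{a.s.}$$
The last step uses the variance formula for sampling without replacement in the Hilbert space of Section 2. Hence $J_{n,k}/n\to\ell^*$ a.s. whenever $k\to\infty$, however slowly and whatever the value of $\kappa$.
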